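# Stability of variational conditions with degenerate constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional variational conditions with $C^2$ constraints under Robinson's constraint qualification. The perturbations form any continuous family that contains the canonical ones. A solution is called stable if it stays locally unique and continuous and is Lipschitz in the tilt parameter, uniformly in the other parameters. For convex constraint sets that are countable unions of $C^2$ manifolds, we show that stability follows from a common local Lipschitz constant at the nearby *nondegenerate* solutions. For equations and inequalities, this gives an exact criterion without constant rank or monotonicity assumptions: certain determinants must have one sign on limits of tangent spaces. In that setting the same limits give the exact modulus, and the Aubin property implies local uniqueness. For stationary points of nonlinear programs, saddle points included, the criterion becomes a quadratic inequality on the "crucial limit" of Heerda and Kummer. For Nash games, it characterizes strong stability by derivatives at the given point.

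**Key words.** variational conditions, strong regularity, Aubin property, crucial limits, coherent orientation, normal maps.

**Mathematics Subject Classification 2020.** 49J53, 49K40, 90C31, 90C33.

## 1 Introduction

If the active constraint gradients are linearly independent, finitely many determinants decide whether a solution of a variational inequality is stable. If they are dependent and their rank varies, the upper limit

$$\mathcal L=\limsup_{x\to x^0}\ \operatorname{span}\{\nabla g_1(x),\dots,\nabla g_m(x)\} \tag{1.1}$$

may be much larger than the span at $x^0$. Heerda and Kummer [9, §3.3] observed that limits of this kind govern two different problems. With the face condition $g(x)=0$ they occur in the study of calmness. Without it they occur in the stability of stationary points [12]. They asked for a better understanding of these *crucial limits*. We determine exactly what stability requires of them.

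We work with the variational condition

$$a=F(x,t)+Dg(x,t)^Ty\quad\text{for some } y\in N_K(g(x,t)-b). \tag{1.2}$$

Here $x\in\mathbb R^n$, the set $K\subset\mathbb R^m$ is closed and convex, and $N_K$ is its normal cone map, empty outside $K$. The tilt $a\in\mathbb R^n$ and the right-hand side $b\in\mathbb R^m$ are the canonical parameters. A further parameter $t$ varies in a metric space $\Theta$, which may be a single point. We write $q=(b,t)$ and $p=(a,q)$, and denote by $S(p)$ the set of solutions $x$.

Throughout, $p^0=(0,q^0)=(0,0,t^0)$ and $x^0\in S(p^0)$ are given. All derivatives refer to $x$. We assume that $F,DF,g,Dg,D^2g$ exist and are continuous in $(x,t)$ near $(x^0,t^0)$. We also assume Robinson's constraint qualification

$$y\in N_K(g(x^0,t^0)),\quad Dg(x^0,t^0)^Ty=0\quad\Rightarrow\quad y=0. \tag{1.3}$$

For equations and inequalities this is the Mangasarian–Fromovitz condition (MFCQ). The set $Y^0$ of multipliers at $(p^0,x^0)$ is then compact and convex. Norms are Euclidean, $B$ is the closed unit ball, and $\mathcal H^s$ is Hausdorff measure.

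**Definition 1.** A multifunction $\Sigma$ is *strongly Lipschitz* with constant $L$ at $(\bar p,\bar x)\in\operatorname{gph}\Sigma$ if, for some neighborhood $U$ of $\bar x$, the map $\Sigma(\cdot)\cap U$ is single-valued and $L$-Lipschitz near $\bar p$. It has the *Aubin property* there if, for some such $U$ and some $L$, we have $\Sigma(p)\cap U\subset\Sigma(p')+L\,d(p,p')B$ for $p,p'$ near $\bar p$.

We call $S$ *stable* with constant $L$ if there are neighborhoods $U$ of $x^0$ and $V$ of $p^0$ such that $S(p)\cap U=\{x(p)\}$ on $V$, the function $x(\cdot)$ is continuous, and

$$\|x(a,q)-x(a',q)\|\le L\|a-a'\|\qquad\forall\,(a,q),(a',q)\in V.$$

A solution $x\in S(p)$ is *nondegenerate* if $Dg(x,t)^T$ is injective on $\operatorname{span}N_K(g(x,t)-b)$. ◇

**Remark 1.** Stability is Robinson's strong regularity [20] in the variable $x$ alone, with constants and neighborhoods that do not depend on $q$. It is weaker than the strong Lipschitz property of $S$. For equations and inequalities, nondegeneracy means that the active gradients are linearly independent. ◇

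The paper has two main results. Theorem 3.4 says that stability can be checked at the nondegenerate solutions alone, although the neighborhoods of uniqueness there are allowed to shrink to a point. It requires that $K$ be a countable union of $C^2$ manifolds, as the semidefinite and second-order cones are. Theorem 4.1 turns this into exact criteria for equations and inequalities. From it we derive the equivalence of the Aubin and strong Lipschitz properties (Corollary 4.2), a criterion for nonlinear programs in terms of (1.1) (Theorem 4.3), and a criterion for Nash games (Corollary 4.4). Section 2 first reviews what is known.

## 2 Comments in view of known stability criteria

In this section and in section 4, the constraints are equations and inequalities:

$$K=\{w\in\mathbb R^m\mid w_i=0\ \ \forall i\in E,\quad w_i\le0\ \ \forall i\notin E\},\qquad g(x^0,t^0)=0. \tag{2.1}$$

The second condition only means that inactive constraints have been deleted. For $y$ in the polar cone $K^\circ$ put

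$$J(y)=E\cup\{i\mid y_i\ne0\},\qquad H(x,t,y)=DF(x,t)+\sum_iy_iD^2g_i(x,t),\qquad H(y)=H(x^0,t^0,y).$$

For a matrix $H$ and a subspace $T\subset\mathbb R^n$ with orthogonal projection $P_T$, let $H_T=P_TH|_T:T\to T$. If $T=\{0\}$, we set $\det H_T=1$ and $\|H_T^{-1}\|=0$.

We need two identities. If $G$ has independent rows and $T=\ker G$, then

$$\det\begin{pmatrix}H&G^T\\-G&0\end{pmatrix}=\det(GG^T)\,\det H_T. \tag{2.2}$$

This is seen in an orthonormal basis adapted to $T\oplus T^\perp$. If $H_{T'}$ is nonsingular, $0\ne e\in T'$ and $T=T'\cap e^\perp$, then Cramer's rule gives

$$\langle e,H_{T'}^{-1}e\rangle=\|e\|^2\,\det H_T/\det H_{T'}. \tag{2.3}$$

At nondegenerate solutions the situation is classical.

**Lemma 2.1.** [13, 20] *Suppose (2.1). Let $x\in S(a,q)$ be nondegenerate, with multiplier $y$ and active index set $I$. Put $H=H(x,t,y)$ and $T_J=\ker Dg_J(x,t)$. Suppose the numbers $\det H_{T_J}$, $J(y)\subset J\subset I$, have the same nonzero sign. Then $S(\cdot,q)$ is strongly Lipschitz at $(a,x)$ with every constant $L>\max_J\|H_{T_J}^{-1}\|$.* ◇

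*Proof.* By (2.2), the hypothesis is Robinson's criterion for strong regularity of the pair $(x,y)$: a nonsingular block whose Schur complement has positive principal minors [20, Theorem 3.1]. So this pair is locally unique and Lipschitz in $a$. By nondegeneracy, multipliers of nearby solutions are close to $y$. Finally, the solution is a continuous selection of the $C^1$ solutions of the systems $F+Dg_J^Ty_J=a$, $g_J=b_J$. Their $x$-components have the derivatives $H_{T_J}^{-1}P_{T_J}$ at $a$. □

Beyond this lemma, there are three main lines of work.

- *Polyhedral sets and constant rank.* Robinson [21] characterized invertibility of normal maps on polyhedra by coherent orientation. Dontchev and Rockafellar [3] showed that the Aubin property implies local uniqueness in that setting. Orientation conditions were extended to moving polyhedra and to constraints of constant rank in [15, 16, 17].
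- *Minimality or monotonicity.* Kojima [13] characterized stability of stationary points under all $C^2$-small perturbations, and Liu [14] treated variational inequalities. If the active gradients are dependent, Kojima's condition is a strong second-order sufficient condition, so it excludes saddle points. For minimizers and locally monotone problems we also refer to [1, 5, 6, 19], and to [7], where limits of tangent spaces to graphs are used.
- *Lipschitz dependence on all canonical parameters.* Klatte and Kummer [12] characterized this stronger property under MFCQ, using limits of the type (1.1).

The next example has a stable solution to which none of these sufficient conditions applies.

**Example 1.** For an integer $k\ge3$ and $s\in\mathbb R$, consider the stationary point $x^0=0$ of

$$\min\ x_3+\tfrac12(x_1^2-x_2^2)\quad s.t.\quad -x_3\le0,\quad (x_1+sx_2)^k-x_3\le0$$

under canonical perturbations. MFCQ holds, the rank of the gradients is not constant, and $x^0$ is a saddle point. Example 3 will show that $S$ is stable exactly if $|s|<1$. Even then $S$ is not strongly Lipschitz, since $(x_1+sx_2)^k=b_2-b_1$ wherever both multipliers are positive.

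The derivatives of order less than $k$ at $x^0$ do not depend on $s$. Hence no criterion that uses derivatives of a fixed order at $x^0$ can characterize stability. ◇

## 3 Removing the degenerate solutions

In this section $K$ is a closed convex set.

### 3.1 The normal map

By (1.3) and the closedness of $\operatorname{gph}N_K$, there is some $c$ such that, for $(x,q)$ near $(x^0,q^0)$,

$$\|y\|\le c\,\|Dg(x,t)^Ty\|\qquad\forall y\in N_K(g(x,t)-b). \tag{3.1}$$

In particular, multipliers of solutions near $(p^0,x^0)$ are close to $Y^0$. Put $N_q(x)=Dg(x,t)^TN_K(g(x,t)-b)$. The following lemma is essentially known, cf. [22].

**Lemma 3.1.** *There are $r>0$ and an open neighborhood $Q$ of $q^0$ such that, for $q\in Q$ and $z\in x^0+rB$, exactly one point $x=\Pi_q(z)$ of $x^0+3rB$ satisfies $z-x\in N_q(x)$. This point lies in the interior of the ball. It is continuous in $(z,q)$, Lipschitz in $z$ with constant $2$, and Hölder in $b$ with exponent $\frac12$ and a uniform constant.* ◇

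*Proof.* Choose $M,r,Q$ such that $16crM\le1$ and the following holds on $(x^0+3rB)\times Q$: estimate (3.1) is valid, $DF$ is bounded, and

$$\|g(x',t)-g(x,t)-Dg(x,t)(x'-x)\|\le M\|x'-x\|^2.$$

Let $x,x'$ belong to $(z,b,t)$ and $(z',b',t)$, with multipliers $\eta,\eta'$. These have norm at most $4cr$. From $\langle\eta,\,g(x',t)-b'-g(x,t)+b\rangle\le0$ we get

$$\langle z-x,\,x'-x\rangle\le4cr\,(M\|x'-x\|^2+\|b'-b\|).$$

Adding the symmetric inequality yields

$$\|x'-x\|^2\le2\langle z'-z,\,x'-x\rangle+16cr\|b'-b\|.$$

This proves uniqueness and both estimates.

By Robinson's stability theorem [2, Theorem 2.87], the set $\{x\mid g(x,t)-b\in K\}$ meets the interior of $x^0+rB$ if $Q$ is small. Take a point of this set in $x^0+3rB$ that is nearest to $z$. It lies in the interior of that ball. By (3.1) the multiplier rule applies there and gives $z-x\in N_q(x)$. Continuity follows from uniqueness and the boundedness of the multipliers. □

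Fix $\rho>2\|F(x^0,t^0)\|/r$ and put

$$\Phi_q(z)=F(\Pi_q(z),t)+\rho\,(z-\Pi_q(z)),\qquad \zeta_q(a,x)=x+\frac{a-F(x,t)}{\rho},\qquad z^0=\zeta_{q^0}(0,x^0).$$

The *normal map* $\Phi_q$ is continuous in $(z,q)$. It is Lipschitz in $z$ with a constant $\Lambda\ge1$ that does not depend on $q$. For $z\in x^0+rB$ and $x\in x^0+3rB$, Lemma 3.1 gives

$$a=\Phi_q(z),\ \ x=\Pi_q(z)\quad\Leftrightarrow\quad x\in S(a,q),\ \ z=\zeta_q(a,x). \tag{3.2}$$

In particular, $\Phi_{q^0}(z^0)=0$ and $\Pi_{q^0}(z^0)=x^0$.

### 3.2 Almost all right-hand sides

We call $Z\subset\mathbb R^n$ *thin* if $Z=\emptyset$, or if $n\ge3$ and $\mathcal H^{n-2}(Z)=0$. Recall that $\mathcal H^s$-null sets are preserved by locally Lipschitz maps. Moreover, $\mathcal H^s(C)=0$ implies $\mathcal H^{s+j}(C\times\mathbb R^j)=0$.

For sufficiently smooth inequality constraints, Sard's theorem excludes degeneracy for almost all $b$, cf. [23]. For $C^2$ data Sard's theorem is not available. We use instead the $C^2$ case of a theorem of Dubovitskii [4], see also [8].

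*Let $h$ be a $C^2$ map from an open subset of $\mathbb R^n$ into $\mathbb R^k$. For almost all $\beta\in\mathbb R^k$, the set $\{x\mid h(x)=\beta,\ \operatorname{rank}Dh(x)<k\}$ is empty if $k\ge n-1$, and is $\mathcal H^{n-k-1}$-null otherwise.*

**Lemma 3.2.** *Let $K$ be a countable union of $C^2$ submanifolds of $\mathbb R^m$, and fix $t$. For almost all $b$ with $q=(b,t)\in Q$, the set of all $z$ for which $\Pi_q(z)$ is degenerate is thin.* ◇

*Proof.* The set $K$ is a countable union of sets which, after a permutation of coordinates, are graphs

$$M=\{(w',\theta(w'))\mid w'\in O\},\qquad O\subset\mathbb R^{m-k}\text{ open},\quad\theta\in C^2(O,\mathbb R^k).$$

It suffices to treat the points $x$ with $g(x,t)-b\in M$ for one such $M$. A normal to $K$ at a point of $M$ is orthogonal to $M$. So it has the form $(-D\theta(w')^T\lambda,\lambda)$ with $\lambda\in\mathbb R^k$. If $k=0$, degeneracy is therefore impossible.

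Let $k\ge1$. Split $g=(g',g'')$ and $b=(b',b'')$ accordingly, and put

$$h(x)=g''(x,t)-\theta(g'(x,t)-b').$$

Then $g(x,t)-b\in M$ means $h(x)=b''$, and $Dg(x,t)^T$ maps the above normal to $Dh(x)^T\lambda$. Hence $N_q(x)\subset\operatorname{range}Dh(x)^T$, and every degenerate $x$ belongs to

$$C(b)=\{x\mid h(x)=b'',\ \operatorname{rank}Dh(x)<k\}.$$

For every $b'$, Dubovitskii's conclusion holds for $C(b)$ for almost all $b''$. The exceptional set of $b$ is Borel. Indeed, $\{(x,b)\mid x\in C(b)\}$ is $\sigma$-compact. For a compact set, nonemptiness of the section is a closed condition on $b$, and the Hausdorff content of the section is upper semicontinuous in $b$. By Fubini's theorem, the conclusion holds for almost all $b$.

Fix such a $b$. For $x\in C(b)$, some $k-1$ of the gradients $\nabla h_i(x)$ span the range of $Dh(x)^T$. So every $z$ with $\Pi_q(z)\in C(b)$ lies in the image of $C(b)\times\mathbb R^{k-1}$ under one of the $C^1$ maps

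$$(x,\lambda)\mapsto x+\sum_{i\ne j}\lambda_i\nabla h_i(x),\qquad j=1,\dots,k.$$

These images are thin, since $(n-k-1)+(k-1)=n-2$. □

### 3.3 Inversion across a thin set

The next lemma combines two classical ideas. One is John's lower bound for the radius of injectivity of a locally bi-Lipschitz map [10]. The other is that the image of a nonempty branch set cannot be $\mathcal H^{n-2}$-null, cf. [18]. We give a direct proof.

Let $\Phi,\Pi:z^0+RB\to\mathbb R^n$, where $\Phi$ is $\Lambda$-Lipschitz and $\Pi$ is continuous. Let $\Lambda,L'\ge1$ and $L\ge 0$. We call an interior point $z$ of the ball *good* if $\Phi$ maps an open neighborhood of $z$ homeomorphically onto an open set, the local inverse $\sigma$ is $L'$-Lipschitz, and $\Pi\circ\sigma$ is $L$-Lipschitz.

**Lemma 3.3.** *Suppose the interior points that are not good form a thin set. Put $\delta=R/(4L')$ and $\Omega=\{z\mid\|z-z^0\|<\delta/\Lambda\}$. Then, for all $z,z'\in\Omega$,*

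$$\|z-z'\|\le L'\|\Phi(z)-\Phi(z')\|,\qquad\|\Pi(z)-\Pi(z')\|\le L\|\Phi(z)-\Phi(z')\|. \tag{3.3}$$

*Moreover,*

$$\|a-\Phi(z^0)\|<\delta\quad\Rightarrow\quad a=\Phi(z)\ \text{ for some $z$ with }\ \|z-z^0\|\le L'\|a-\Phi(z^0)\|.\qquad◇ \tag{3.4}$$

*Proof.* The good points form an open set. So the other points of $z^0+\frac34RB$ form a compact thin set, and its image $Z$ under $\Phi$ is compact and thin too. Since $\Omega$ contains good points, $\Phi(\Omega)$ has interior points. We can therefore choose $z^1\in\Omega$ with $a^1=\Phi(z^1)\notin Z$.

Let $A$ be the open ball of radius $2\delta$ around $a^1$. It contains the open ball of radius $\delta$ around $\Phi(z^0)$, and hence $\Phi(\Omega)$. Let $A'$ be the open set of those $a\in A$ for which the segment $[a^1,a]$ misses $Z$.

For $a\in A'$, lift this segment by local inverses, starting at $z^1$. A partial lift has length less than $2\delta L'=R/2$. So it stays in $z^0+\frac34RB$ and has an end point. The image of the end point is not in $Z$, so this point is good and the lift can be continued. Hence the whole segment has a unique lift. Denote its end point by $\sigma(a)$.

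Finitely many local inverses produce the lift, and the same ones lift all nearby segments from $a^1$. Thus, near each point of $A'$, the map $\sigma$ coincides with a local inverse at a good point.

Fix $a\in A'$ and let $a'\in A$. If the triangle $\operatorname{conv}\{a^1,a,a'\}$ misses $Z$, then $[a,a']\subset A'$, and therefore

$$\|\sigma(a)-\sigma(a')\|\le L'\|a-a'\|,\qquad\|\Pi(\sigma(a))-\Pi(\sigma(a'))\|\le L\|a-a'\|. \tag{3.5}$$

If the triangle contains some $w\in Z$, then $w\notin[a^1,a]$, and so

$$a'=a^1+\frac{w-a^1-s(a-a^1)}{s'}\qquad\text{for some }(s,s')\in[0,1]\times(0,1].$$

Such points $a'$ lie in a locally Lipschitz image of $Z\times[0,1]\times(0,1]$, which is $\mathcal H^n$-null. Consequently $A'$ is dense in $A$, and (3.5) holds for almost all $a'$. By continuity it holds for all $a,a'\in A'$. So $\sigma$ extends to a map on $A$ that satisfies (3.5) and $\Phi\circ\sigma=\mathrm{id}$.

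The set $\{z\in\Omega\mid\sigma(\Phi(z))=z\}$ contains $z^1$ and is closed in $\Omega$. It equals $\Omega\cap\sigma(A)$, which is open by invariance of domain. Hence it is all of $\Omega$. Now (3.3) and (3.4) follow from (3.5). □

### 3.4 Reduction to nondegenerate solutions

**Theorem 3.4.** *Let the closed convex set $K$ be a countable union of $C^2$ submanifolds, and suppose (1.3). Then $S$ is stable with constant $L$ if and only if the following holds for all $(a,q,x)\in\operatorname{gph}S$ near $(p^0,x^0)$:*

$$x\text{ is nondegenerate}\quad\Rightarrow\quad S(\cdot,q)\text{ is strongly Lipschitz at $(a,x)$ with constant }L. \tag{3.6}$$

*In this case there is some $C$ such that, near $p^0$,*

$$\|x(a,b,t)-x(a',b',t)\|\le L\|a-a'\|+C\|b-b'\|^{1/2}.\qquad◇ \tag{3.7}$$

The neighborhoods in (3.6) may depend on $(a,q,x)$ in any way. The hypothesis on $K$ holds for every closed convex semialgebraic set.

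*Proof.* Stability obviously implies (3.6). Conversely, assume (3.6). Choose $R<r/2$ and shrink $Q$ so that (3.6) applies to $(\Phi_q(z),q,\Pi_q(z))$ for all $z\in z^0+RB$ and $q\in Q$.

Let $z$ be an interior point of this ball for which $\Pi_q(z)$ is nondegenerate. Let $\xi(\cdot)$ be the local solution function given by (3.6). By (3.2), the map $\sigma(a)=\zeta_q(a,\xi(a))$ is a two-sided local inverse of $\Phi_q$ at $z$, and $\Pi_q\circ\sigma=\xi$. It has a Lipschitz constant $L'\ge1$ that depends only on $L$, $\rho$ and the bound for $DF$. So $z$ is good for the pair $\Phi_q,\Pi_q$.

By Lemmas 3.2 and 3.3, this pair satisfies (3.3) and (3.4) for every $t$ and almost all $b$. The quantities $\delta$ and $\Omega$ do not depend on $q$. Both statements pass to limits in $b$, by continuity and compactness. Hence they hold for all $q\in Q$.

It follows that, for $p=(a,q)$ near $p^0$, the equation $\Phi_q(z)=a$ has exactly one solution $z(p)\in\Omega$, and that $z(p)\to z^0$ as $p\to p^0$. Also $\zeta_q(a,x)\in\Omega$ for $(p,x)$ near $(p^0,x^0)$. By (3.2), the point $x(p)=\Pi_q(z(p))$ is therefore the only element of $S(p)$ in some fixed neighborhood of $x^0$.

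Finally, let $z=z(p)$ and $p'=(a',q')$. The second estimate in (3.3), applied for $q'$, gives

$$\|x(p')-x(p)\|\le L\|a'-a\|+L\|\Phi_q(z)-\Phi_{q'}(z)\|+\|\Pi_{q'}(z)-\Pi_q(z)\|.$$

Together with Lemma 3.1, this yields continuity and (3.7). □

## 4 Equations and inequalities

From now on $K$ and $g$ satisfy (2.1). Then $Y^0$ is a polytope. At a vertex $y$ of $Y^0$, the rows of $Dg_{J(y)}(x^0,t^0)$ are independent.

### 4.1 Crucial pairs

**Definition 2.** A pair $(y,T)$ is *crucial* if $y\in Y^0$ and

$$T=\lim_{k\to\infty}\ker Dg_J(x^k,t^k)$$

for some $J\supset J(y)$ and some sequence $(x^k,t^k)\to(x^0,t^0)$ along which the rows of $Dg_J$ are linearly independent. ◇

Here subspaces converge if their orthogonal projections do. The space $T^\perp$ is a limit of spans of gradients, without a face condition. The crucial pairs form a nonempty compact set.

**Theorem 4.1.** *Suppose (2.1) and MFCQ. The following statements are equivalent.*

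*(i) $S$ is stable.*

*(ii) There are $L$ and neighborhoods $U,V$ of $x^0,p^0$ such that*

$$S(a,q)\cap U\subset S(a',q)+L\|a-a'\|B\qquad\forall\,(a,q),(a',q)\in V.$$

*(iii) There are $\varepsilon>0$ and neighborhoods $U,V$ of $x^0,p^0$ such that (1.2), with $F(x,t)+A(x-x^0)$ in place of $F(x,t)$, has at most one solution $x\in U$ for every $p\in V$ and every symmetric matrix $A$ with $\|A\|\le\varepsilon$.*

*(iv) The number $\det H(y)_T$ has the same nonzero sign for all crucial pairs $(y,T)$.*

*(v) There is some $L$ such that, for $(x,t)$ near $(x^0,t^0)$ and $y\in K^\circ$ near $Y^0$,*

$$\|u\|\le L\,\|H(x,t,y)u+Dg(x,t)^T\lambda\|$$

*whenever $Dg_i(x,t)u=0$ for all $i\in J(y)$ and $\lambda_i\,Dg_i(x,t)u\ge0$ for all $i$.*

*In this case, the infimum of the stability constants $L$ is*

$$\max\{\,\|H(y)_T^{-1}\|\ \mid\ (y,T)\text{ is crucial}\,\}.\qquad◇ \tag{4.1}$$

**Comments.**

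(a) Statement (ii) does not assume uniqueness, and (iii) does not assume existence.

(b) Suppose every subfamily of gradients has constant rank near $(x^0,t^0)$. Then only vertices $y$ and kernels of independent gradients at $(x^0,t^0)$ occur. Condition (iv) becomes the strong coherent orientation condition of [17].

*Proof.* A *configuration* is a tuple $(x,t,y,J)$ such that $y\in K^\circ$, $J\supset J(y)$, and $Dg_J(x,t)$ has independent rows. We then write $H=H(x,t,y)$ and $T=\ker Dg_J(x,t)$. We call it *close* if $(x,t,y)$ lies in a sufficiently small neighborhood of $\{(x^0,t^0)\}\times Y^0$, and *strict* if $J=J(y)$. Three observations will be used.

- Put $a=F(x,t)+Dg(x,t)^Ty$ and $b_i=g_i(x,t)$ for $i\in J$, and take $b_i$ slightly larger than $g_i(x,t)$ for $i\notin J$. Then $x$ is a nondegenerate solution with active set $J$. For a close configuration, $(a,b,t)$ is near $p^0$.
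- A slight increase of $y_i$ adds any index $i\in J$ to $J(y)$ and does not change $T$.
- Along any sequence of configurations with $(x,t)\to(x^0,t^0)$ and $\operatorname{dist}(y,Y^0)\to0$, a subsequence of the pairs $(y,T)$ converges to a crucial pair. Every crucial pair is such a limit of strict configurations.

Consider the following statement about all close configurations:

$$\|H_T^{-1}\|\le L,\ \text{ and deleting any } j\in J\setminus J(y)\text{ from $J$ preserves the sign of }\det H_T. \tag{4.2}$$

By Lemma 2.1 and Theorem 3.4, statement (4.2) implies stability with every constant larger than $L$. We show that (i) implies (ii), (iii) and (v), that (iii) implies (iv), and that each of (ii), (iv), (v) implies (4.2).

**(i) ⇒ (ii), (iii).** Statement (ii) is evident, with the same $L$. A solution $x$ of the modified problem in (iii) belongs to $S(a-A(x-x^0),q)$. So two such solutions satisfy $\|x-x'\|\le L\varepsilon\|x-x'\|$, and it suffices to take $L\varepsilon<1$.

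**(i) ⇒ (v).** Fix $x,t,y,u,\lambda$ as in (v), and put $x^\pm=x\pm\tau u$ for small $\tau>0$. Define

$$y_i^\pm=\begin{cases}y_i\pm\tau\lambda_i&\text{if }i\in J(y),\\2\tau\max\{\pm\lambda_i,0\}&\text{otherwise,}\end{cases}\qquad b_i^\pm=\begin{cases}g_i(x^\pm,t)&\text{if }Dg_i(x,t)u=0,\\\max\{g_i(x^+,t),g_i(x^-,t)\}&\text{otherwise.}\end{cases}$$

The sign conditions in (v) ensure $y^\pm\in N_K(g(x^\pm,t)-b^\pm)$. Thus $x^\pm\in S(a^\pm,b^\pm,t)$, where $a^\pm=F(x^\pm,t)+Dg(x^\pm,t)^Ty^\pm$. Since $y^+-y^-=2\tau\lambda$, we have

$$a^+-a^-=2\tau\,\big(H(x,t,y)u+Dg(x,t)^T\lambda\big)+o(\tau).$$

The second-order terms cancel in $g_i(x^+,t)-g_i(x^-,t)$, so $b^+-b^-=o(\tau^2)$. Insert both relations into (3.7), divide by $2\tau$ and let $\tau\downarrow0$.

**(iii) ⇒ (iv).** Let $v^+$ and $v^-$ be the projections of $v\in\mathbb R^m$ onto $K^\circ$ and $K$. The zeros of Kojima's function [13],

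$$\kappa(x,v)=\big(F(x,t)+A(x-x^0)+Dg(x,t)^Tv^+-a,\ \ v^--g(x,t)+b\big),$$

correspond one-to-one to the solutions $x$ of the modified problem together with their multipliers $v^+$. Let $W$ be the product of a small open ball around $x^0$, with closure in $U$, and an open ball containing $Y^0$. For $p=p^0$ and every admissible $A$, the zeros in $\operatorname{cl}W$ form the set $\{x^0\}\times Y^0$. By compactness and homotopy invariance, the degree $\deg(\kappa,W,0)$ has one value $d$ for all admissible $A$ and all $p$ near $p^0$.

Take a close strict configuration. Choose $(a,b)$ as in the first observation, and add $A(x-x^0)$ to $a$. Then $\kappa$ has exactly one zero in $W$, because $x$ is unique by (iii) and $y$ is unique by nondegeneracy. Near this zero $\kappa$ is $C^1$. By (2.2), its Jacobian determinant is a positive multiple of $\det(H+A)_T$. Hence

$$\det(H+A)_T\ne0\quad\Rightarrow\quad\operatorname{sign}\det(H+A)_T=d. \tag{4.3}$$

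A singular operator $M$ on $T$ has arbitrarily small symmetric perturbations with determinants of both signs. Indeed, if $e\notin\operatorname{range}M\cup\operatorname{range}M^T$, then adding $s\,ee^T$ with $s\ne0$ raises the rank by one. Repeat this until the corank is one. In the next step, the determinant is a nonzero linear function of $s$.

So (4.3) forces $(H+A)_T$ to be nonsingular for all symmetric $A$ with $\|A\|<\varepsilon$. For a unit vector $u\in T$, a multiple of a reflection gives a symmetric $A$ with $Au=-H_Tu$ and $\|A\|=\|H_Tu\|$. Therefore $\|H_Tu\|\ge\varepsilon$, and $\det H_T$ has sign $d$. Passing to the limit proves (iv).

**(iv) ⇒ (4.2).** By the third observation, (4.2) holds with every $L$ larger than (4.1).

**(ii) ⇒ (4.2).** This step is in substance the theorem of [3] at a nondegenerate solution. We argue directly to keep track of $L$. Take a close configuration, its parameters $(a,q)$, and $w\in\mathbb R^n$. For small $\tau>0$ there is some $x_\tau\in S(a+\tau w,q)$ with $\|x_\tau-x\|\le L\tau\|w\|$. Its multiplier $y_\tau$ vanishes outside $J$, and $y_\tau-y=O(\tau)$ by independence. A cluster point $(u,\lambda)$ of the difference quotients satisfies

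$$Hu+Dg_J^T\lambda_J=w,\quad\|u\|\le L\|w\|,\quad Dg_{J(y)}u=0,\quad \lambda_j\ge0\ge Dg_ju\ \ \forall j\in J\setminus J(y). \tag{4.4}$$

If the configuration is strict, the choices $w\in T$ give $\|H_T^{-1}\|\le L$. By continuity in $y$, this bound holds for all close configurations.

Next let $J\setminus J(y)=\{j\}$. Put $T'=\ker Dg_{J(y)}$, $e=P_{T'}\nabla g_j\ne0$ and $w=H_{T'}e$. Then (4.4) gives $u=e-\lambda_jH_{T'}^{-1}e$ and

$$0\ge\langle e,u\rangle=\|e\|^2-\lambda_j\langle e,H_{T'}^{-1}e\rangle.$$

So $\langle e,H_{T'}^{-1}e\rangle>0$, and the two determinants have the same sign by (2.3). The general case follows by a slight increase of $y_i$ for $i\in J\setminus\{j\}$.

**(v) ⇒ (4.2).** Let $(x,t,y)$ be as in (v), let $J\supset J(y)$, and put $T_J=\ker Dg_J(x,t)$. The gradients may be dependent here. We claim that

$$\|H_{T_J}^{-1}\|\le L,\qquad\text{and}\qquad\langle e,H_{T_J}^{-1}e\rangle>0\ \text{ if }\ e=P_{T_J}\nabla g_j\ne0. \tag{4.5}$$

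For $u\in T_J$ there is some $\lambda$, supported in $J$, with $Hu+Dg^T\lambda=H_{T_J}u$. So (v) gives the bound. For the second claim, put $u=H_{T_J}^{-1}e\ne0$. Then $Hu+Dg^T\lambda=0$ for some $\lambda$ supported in $J\cup\{j\}$ with $\lambda_j=-1$. If $\langle e,u\rangle=Dg_ju\le0$, then (v) would give $u=0$. This proves (4.5), and (4.2) follows from (2.3).

**Formula (4.1).** We have seen that every number larger than (4.1) is a stability constant. Conversely, a stability constant $L$ satisfies (ii) and hence (4.2). In the limit, $L$ is at least (4.1). □

**Corollary 4.2.** *Suppose (2.1) and MFCQ. Then $S$ has the Aubin property at $(p^0,x^0)$ if and only if it is strongly Lipschitz there.* ◇

*Proof.* The Aubin property implies (ii). So $S$ has a continuous single-valued localization, and the Aubin property makes it Lipschitz. The converse is evident. □

This extends the theorem of Dontchev and Rockafellar to nonlinear constraints whose multipliers need not be unique. The perturbation of $b$ cannot be omitted, as the next example shows. It resembles the $C^{1,1}$ example in [11] of a stationary point map that has the Aubin property and is not single-valued.

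**Example 2.** Consider the stationary points of

$$\min\ x_3-\langle a,x\rangle\quad s.t.\quad \tfrac12x_1^2-x_2^2-x_3\le0,\quad\tfrac12x_2^2-x_1^2-x_3\le0,$$

with $b=0$ fixed. MFCQ holds. For $a_3<1$ put $\alpha=(a_1,a_2)/(1-a_3)$. At least one constraint is active, so $x_3$ is determined by $(x_1,x_2)$. The solutions are as follows.

| $(x_1,x_2)$ | valid if $\alpha$ or $-\alpha$ lies in the cone spanned by |
|---|---|
| $(\alpha_1,\,-\alpha_2/2)$ | $(1,-2),\ (1,2)$ |
| $(\alpha_2-\alpha_1)\,(1,-1)$ | $(1,2),\ (-2,-1)$ |
| $(-\alpha_1/2,\,\alpha_2)$ | $(-2,-1),\ (2,-1)$ |
| $-(\alpha_1+\alpha_2)\,(1,1)$ | $(2,-1),\ (-1,2)$ |

The four sectors, followed by their negatives, wind three times around the origin. Consecutive formulas agree on the common ray. So there are three solutions for each $\alpha\ne0$, and each can be continued along any segment with a uniform Lipschitz constant. Thus $S(\cdot,0)$ has the Aubin property at the origin and is not single-valued.

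The degenerate solutions correspond to a segment in the $z$-space, which has dimension $1=n-2$. So "thin" cannot be replaced by "of finite $\mathcal H^{n-2}$ measure" in Lemma 3.3.

The face condition of [9] must not be added to Definition 2 either. With $g_J(x^k)=0$, the only determinants here would be $-2$ and $-\frac12$, which have the same sign. ◇

### 4.2 Stationary points and the crucial limit

For a nonlinear program we have $F=\nabla f$, and the matrices $H$ are symmetric. Then one limit set is enough, namely (1.1) with the parameter included:

$$\mathcal L=\{\lim_{k\to\infty}Dg(x^k,t^k)^T\lambda^k\ \mid\ (x^k,t^k)\to(x^0,t^0),\ \lambda^k\in\mathbb R^m\}.$$

Put $T^0(y)=\ker Dg_{J(y)}(x^0,t^0)$.

**Theorem 4.3.** *Suppose (2.1) and MFCQ, and let $F=\nabla f$. Then $S$ is stable if and only if*

$$y\in Y^0,\quad0\ne u\in T^0(y),\quad H(y)u\in\mathcal L\qquad\Rightarrow\qquad\langle u,H(y)u\rangle>0. \tag{4.6}$$

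*For general $F$, condition (4.6) is still sufficient.* ◇

*Proof.* (⇐) Suppose $S$ is not stable. Then Theorem 4.1(iii) fails. So there are sequences, whose index we omit, of distinct solutions $x\in S(a,q)$ and $x'\in S(a',q)$ that tend to $x^0$, with parameters tending to $p^0$, such that

$$a'-a=o(\tau),\qquad\tau=\|x'-x\|.$$

We may assume that $(x'-x)/\tau\to u$, and that the multipliers $\eta,\eta'$ converge to $y,y'\in Y^0$. Subtracting the two equations (1.2) gives

$$o(\tau)=\tau H(y)u+Dg(x',t)^T(\eta'-\eta).$$

Hence $H(y)u\in\mathcal L$. In the same way, $H(y')u\in\mathcal L$.

With $\bar y=\frac12(y+y')$, the same difference can be written as

$$o(\tau)=\tau H(\bar y)u+\tfrac12\big(Dg(x,t)+Dg(x',t)\big)^T(\eta'-\eta).$$

Multiply this by $x'-x$, and put $\Delta=g(x',t)-g(x,t)$. Since $D^2g$ is continuous, the trapezoidal rule gives $\frac12(Dg(x,t)+Dg(x',t))(x'-x)=\Delta+o(\tau^2)$. Both solutions have the same $b$. So $\Delta_i=0$ for $i\in E$, and complementarity gives $(\eta_i'-\eta_i)\Delta_i=(\eta_i+\eta_i')|\Delta_i|$ for $i\notin E$. We obtain

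$$o(\tau^2)=\tau^2\langle u,H(\bar y)u\rangle+\sum_{i\notin E}(\eta_i+\eta_i')\,|\Delta_i|.$$

Thus $\langle u,H(\bar y)u\rangle\le0$, and $\Delta_i=O(\tau^2)$ for all $i\in J(y)\cup J(y')$. The latter yields $u\in T^0(y)\cap T^0(y')$. Since $H(\cdot)$ is affine, $y$ or $y'$ violates (4.6).

(⇒) Stability gives (4.5). For $(x,t)$ near $(x^0,t^0)$, $y\in Y^0$ and $J\supset J(y)$, let $\iota$ be the number of negative eigenvalues of the nonsingular symmetric operator $H(x,t,y)_{T_J}$. We show that $\iota$ is constant.

- It does not depend on $J$. Suppose $T_{J\cup\{j\}}\ne T_J$, and let $e$ be as in (4.5). Then $H_{T_J}^{-1}e$ spans the $H$-orthogonal complement of $T_{J\cup\{j\}}$ in $T_J$. By (4.5), the quadratic form is positive on this line.
- It does not depend on $y$. For $J=\{1,\dots,m\}$, the space $T_J$ is admissible for all $y$, and $Y^0$ is connected.
- It does not depend on $(x,t)$ near $(x^0,t^0)$. For a vertex $y$ and $J=J(y)$, the space $T_J$ is continuous at $(x^0,t^0)$.

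Now let $y,u$ satisfy the premise of (4.6), with $H(y)u=\lim Dg(x^k,t^k)^T\lambda^k$. Along a subsequence, $\ker Dg(x^k,t^k)$ converges to some $T\subset T^0(y)$, and $H(y)u\perp T$. By the uniform bound in (4.5), $H(y)_T$ is nonsingular with $\iota$ negative eigenvalues. The same holds for $H(y)_{T^0(y)}$. Hence $H(y)$ is positive definite on the $H(y)$-orthogonal complement of $T$ in $T^0(y)$. This complement contains $u$. □

**Example 3.** In Example 1 we have $H(y)=\operatorname{diag}(1,-1,0)$ and $T^0(y)=\{u\mid u_3=0\}$ for all $y\in Y^0$. The limit $\mathcal L$ is spanned by $(1,s,0)$ and $(0,0,1)$. Only multiples of $u=(1,-s,0)$ satisfy the premise of (4.6), and $\langle u,H(y)u\rangle=1-s^2$. So $S$ is stable exactly if $|s|<1$. ◇

**Remark 2.** If $\mathcal L=\mathbb R^n$, then (4.6) is Kojima's strong second-order condition. This happens if the active gradients are dependent and $\Theta$ contains all small linear perturbations of $g$. It can also happen under canonical perturbations alone. Indeed, if $Dg(x^0,t^0)^T\mu=0$, difference quotients show that

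$$\mathcal L\supset\operatorname{range}Dg(x^0,t^0)^T+\operatorname{range}\sum_i\mu_iD^2g_i(x^0,t^0).\qquad◇$$

### 4.3 Nash games

Let $x=(x_1,\dots,x_N)$ with $x_\nu\in\mathbb R^{n_\nu}$. Player $\nu$ minimizes $f_\nu(x)$ with respect to $x_\nu$, subject to equations and inequalities with functions $g^\nu(x_\nu)$. All data are $C^2$. The joint first-order conditions have the form (1.2), (2.1) with $F=(\nabla_{x_\nu}f_\nu)_\nu$. An index set $J$ splits into sets $J_\nu$, one for each player.

Following Kojima, we call a solution $x^0$ *strongly stable* if every game that is sufficiently $C^2$-close on a fixed compact neighborhood of $x^0$ has exactly one solution in some fixed neighborhood $U$, and this solution tends to $x^0$ with the perturbation. The perturbed function $g^\nu$ must still depend on $x_\nu$ only. So this class of perturbations is smaller than the class of all smooth perturbations of the variational condition.

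**Corollary 4.4.** *Under MFCQ, $x^0$ is strongly stable if and only if $\det H(y)_T$ has the same nonzero sign for all $y\in Y^0$, all $J\supset J(y)$, and all products of subspaces*

$$T=T_1\times\dots\times T_N\quad\text{with}\quad T_\nu\subset\ker Dg^\nu_{J_\nu}(x^0_\nu),\qquad\dim T_\nu=n_\nu-|J_\nu|.\qquad◇ \tag{4.7}$$

*Proof.* Let $\Theta$ be the space of all admissible perturbations, with the $C^2$ norm. Stability of $S$ implies strong stability. Conversely, strong stability implies Theorem 4.1(iii). Indeed, $b$ can be absorbed into the constraints, and $\frac12\langle x-x^0,A(x-x^0)\rangle-\langle a,x\rangle$ can be added to each $f_\nu$.

It remains to identify the crucial pairs. Every limit in Definition 2 has the form (4.7). Conversely, let $T_\nu$ be given and put $G_\nu=Dg^\nu_{J_\nu}(x_\nu^0)$. Choose a matrix $C_\nu$ with $|J_\nu|$ independent rows and kernel $T_\nu$. Then $G_\nu=R_\nu C_\nu$ for some square matrix $R_\nu$. For small $s>0$, the matrix $G_\nu+sC_\nu=(R_\nu+sI)C_\nu$ has independent rows and kernel $T_\nu$. It is the Jacobian of an admissibly perturbed constraint. So $(y,T)$ is crucial, and Theorem 4.1 applies. □

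**Example 4.** Two players choose $(u_\nu,v_\nu)\in\mathbb R^2$ subject to $\pm u_\nu^3-v_\nu\le0$. Their costs are

$$f_1=v_1+\tfrac12u_1^2+3u_1u_2,\qquad f_2=v_2+\tfrac12u_2^2+\tfrac14u_1u_2.$$

At the origin, the gradients do not have constant rank and $F$ is not monotone. Each $T_\nu$ is the $u_\nu$-axis or $\{0\}$. The determinants are $1,1,1,\frac14$, so the origin is strongly stable.

If the perturbations were allowed to couple the constraints of the two players, the line $\{u_1=-u_2,\ v=0\}$ would become crucial. The determinant on this line is negative, and stability would be lost. ◇
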